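# Optimal polynomial-time estimation of sparse topic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every topic has a known and frequent anchor word, a sparse word-topic matrix can be estimated at the minimax rate in polynomial time. We show that this fails for less frequent anchor words, and that the obstacle is purely computational.

Consider $n$ documents of length $N$ and $K$ topics. Each topic uses at most $m$ words, each word belongs to at most $s$ topics, and each topic has a known anchor word of probability at least $\xi$. For balanced single-topic documents with $n\le Km$, the minimax $\ell_1$ error per topic is $\sqrt{Km/(nN)}$, up to logarithms, once every anchor word occurs in logarithmically many documents. Under the partite bipartite planted clique conjecture, and for $N\ge m$, the best error attainable in polynomial time is
$$\sqrt{\frac{Km}{nN}}\left(1+\frac{n}{Km\,(N\xi+1/s)}\right)^{1/4},$$
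up to subpolynomial factors. We prove the lower bound by an average-case reduction and give an estimator that attains it.

The gap persists when a fifth of each topic's weight may lie in mixed documents. It also occurs for short documents whose anchor words are as probable as the other words. There it can nearly square the number of documents needed per topic.

## 1 Introduction

A topic model describes $n$ documents, written in a dictionary of $p$ words, through $K$ latent topics. Each document has $N$ words. The vectors of word frequencies are independent, with
$$X_i\sim N^{-1}\,\mathrm{Multinomial}_p(N,\Pi_i),\qquad \Pi=(\Pi_1,\dots,\Pi_n)=AW. \tag{1}$$
The columns of the $p\times K$ word-topic matrix $A$ and of the $K\times n$ topic-document matrix $W$ are probability vectors. Both matrices are unknown, and the goal is to estimate $A$.

An *anchor word* of a topic has positive probability under that topic and no other. Arora, Ge and Moitra (2012) and Arora et al. (2013) showed that anchor words make $A$ learnable in polynomial time. Later work showed that fast procedures can also be minimax optimal. See Ke and M. Wang (2024) and Ke and J. Wang (2024) for fixed $K$, and Bing, Bunea and Wegkamp (2020a) for growing $K$. Wu, Zhang and Cai (2023) and Tran, Liu and Donnat (2023) study related sparse models.

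Bing, Bunea and Wegkamp (2020b), henceforth BBW, treat entrywise sparse $A$. They prove the minimax lower bound $K\sqrt{\|A\|_0/(nN)}$ for the $\ell_1$ loss, using a balanced design with one topic per document. Given the anchor words, their quadratic programs attain this rate up to a logarithm.

One of their conditions is that every selected anchor word has corpus frequency at least of order $\log(n\vee p)/N$. Each of the $K$ anchor words must therefore appear, on average, in every document. This is demanding when there are many topics. It is natural to ask whether such a condition is a feature of the method, a statistical necessity, or a computational one.

We answer this question for the design used in their lower bound. Almost no frequency condition is needed statistically. Efficient estimators do need one, and we identify it.

### 1.1 Our contributions

**A computational lower bound.** Theorem 2 bounds from below the risk of every polynomial-time estimator, under a planted clique conjecture of Brennan and Bresler (2020). It holds when $K$ and the anchor words are known and the topics are balanced and uncorrelated. It covers documents that contain only a vanishing fraction of their topic's vocabulary. We know of no earlier result separating the minimax rate of a topic model with anchor words from its polynomial-time rate.

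**The minimax rate with rare anchor words.** Theorem 3 shows that a penalized likelihood procedure attains the rate of BBW as soon as each anchor word occurs in logarithmically many documents. It adapts to the sparsity of $A$ and allows a constant fraction of mixed documents.

**The optimal polynomial-time rate.** Theorem 4 shows that a new efficient estimator matches the computational lower bound. In the setting of Corollary 5, and up to subpolynomial factors, the minimax rate is attainable in polynomial time if and only if
$$N\xi+\frac1s\ \gtrsim\ \frac{n}{Km}.$$
The statistical rate depends only on the total sparsity $Km$. The computational rate also depends on how many topics share a word.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $d=n\vee p\vee N$. For a matrix, $\|\cdot\|_0$ and $\|\cdot\|_1$ are entrywise, while $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The $k$th column of $A$ is $A_k$, its $j$th row is $A_{j\cdot}$, and $e_1,\dots,e_K$ is the canonical basis of $\mathbb R^K$. The standard normal density and distribution function are $\phi$ and $\Phi$.

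The letter $C$ denotes a sufficiently large constant. We write $a\lesssim b$ for $a\le Cb$, and $a=\tilde O(b)$ for $|a|\le C(\log d)^Cb$.

## 2 Lower bounds of $\|\widehat A-A\|_1$

Throughout, $m\ge4$, $2\le s\le K\le n$, $0<\xi\le1/2$ and $p\ge K+2Km/s$. Let $\mathcal A$ be the set of word-topic matrices such that
$$\max_k\|A_k\|_0\le m,\qquad \max_j\|A_{j\cdot}\|_0\le s,$$
and such that, for each $k\in[K]$, word $k$ is an anchor word of topic $k$ with $A_{kk}\ge\xi$.

Let $n_k=|\{i:W_i=e_k\}|$. We use two classes of designs:
$$\mathcal W_0=\Big\{W:\ W_i\in\{e_1,\dots,e_K\}\text{ for all }i,\quad \frac n{2K}\le n_k\le\frac{2n}K\text{ for all }k\Big\},$$
$$\mathcal W=\Big\{W:\ \|W\|_0\le n+Km,\quad n_k\ge\frac n{2K}\vee\frac45\sum_{i=1}^nW_{ki}\text{ for all }k\Big\}.$$
The first contains the design in the lower bound of BBW, with the documents in any order. The second contains the first and allows mixed documents. For $W\in\mathcal W_0$ we write $W_i=e_{z_i}$. The risk per topic is
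$$\mathcal R(\widehat A,\mathcal W)=\sup_{A\in\mathcal A,\ W\in\mathcal W}\ K^{-1}\,\mathbb E\|\widehat A-A\|_1,$$
and $\mathcal R(\widehat A,\mathcal W_0)$ is defined likewise.

The results are expressed through
$$\ell=\frac nK\,(1\wedge N\xi),\qquad r=\frac n{Ks},\qquad \delta_{\rm stat}=\sqrt{\frac{Km}{nN}},\qquad \delta_{\rm comp}=\Big(\frac{m}{N^2(\ell+r)}\Big)^{1/4}. \tag{2}$$
Up to a constant, $\ell$ is the number of documents that contain a given anchor word of probability $\xi$. Our results show that, to an efficient estimator, all remaining documents are worth about $r$ such documents per topic.

We first record the lower bound of BBW in the form needed for $\mathcal A$.

**Proposition 1.** *Every estimator satisfies $\mathcal R(\widehat A,\mathcal W_0)\gtrsim 1\wedge\delta_{\rm stat}$.*

Our computational assumption concerns the following testing problem. We observe an $n_0\times m_0$ binary matrix whose rows are divided into $k_0$ known groups of equal size. Under the null hypothesis its entries are independent fair bits. Under the alternative, a set $R$ is formed from one uniformly chosen row of each group, and a set $S$ of $\kappa$ columns is chosen uniformly. The entries in $R\times S$ are then set to one.

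**Assumption 1 (partite bipartite planted clique).** *Let $n_0,m_0\to\infty$ be polynomially related, with $k_0\le n_0^{1/2-c}$ and $\kappa\le m_0^{1/2-c}$ for a fixed $c>0$. Then no sequence of randomized polynomial-time tests has both error probabilities tending to zero.*

This is a weak form of the $k$-BPC conjecture of Brennan and Bresler (2020, Conjecture 2.3), who give low-degree and statistical query evidence for it. As is customary, we allow algorithms real arithmetic and Gaussian sampling. See Ma and Wu (2015) for discretization.

**Theorem 2.** *Suppose Assumption 1 holds. Consider any sequence of parameters with $d\to\infty$,*
$$\min\{m,\ N,\ n/K\}\ge d^{c_0}\quad\text{for a fixed }c_0>0, \tag{3}$$
*$\ell\ge1$ and $\ell+r=O(m)$. For every randomized estimator computable in time polynomial in $d$, every $\varepsilon>0$ and all large $d$,*
$$\mathcal R(\widehat A,\mathcal W_0)\ \ge\ d^{-\varepsilon}\Big\{\frac{N^2(\ell+r)}m+N(1+r)\Big\}^{-1/4}.$$
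*In particular, the right side is of order $d^{-\varepsilon}\delta_{\rm comp}$ whenever*
$$m(1+r)\le 2N(\ell+r). \tag{4}$$

Condition (4) always holds when $N\ge m$. When $r\le1$, it holds as soon as $N\ell\ge m$.

**Remark 1.** The bound carries over to any larger class of designs, and to unknown $K$ or unknown anchor words.

**Remark 2 (idea of the proof).** We hide the planted biclique in one topic. The main difficulty is that the reduction must produce documents containing this topic's anchor word without knowing the topic. Those documents carry information about the topic. This gives information about the labels of other documents, which in turn gives more information about the topic.

The reduction simulates a bounded number of rounds of this exchange, using a provisional topic and provisional labels of its own. It then discards both, and lets the unknown biclique select a fresh draw from their posterior distribution. Only a centered remainder has to be carried by the biclique instance, and this remainder is weak enough to fit.

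## 3 Estimation of $A$

### 3.1 Estimation without computational constraints

Split the words of each document at random into two halves, of lengths $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$.

A *candidate* is a pair $(A',W')$ of matrices with no zero column and with entries in $[0,1]$ that are multiples of $1/(2d^3)$. It defines a matrix $\Pi'$ by normalizing the columns of $A'W'$ to sum to one. Let $\mathcal L$ be the likelihood of the first halves, and let $\widehat\Pi$ come from a candidate maximizing
$$\log\mathcal L(\Pi')-16\,(\|A'\|_0+\|W'\|_0)\log d.$$
Let $b_{ki}$ count the occurrences of anchor word $k$ in the second half of document $i$. We estimate $A_k$ by the weighted median
$$\widehat A^{\rm pen}_k\in\arg\min_{v\ge0,\ \|v\|_1=1}\ \sum_{i=1}^nb_{ki}\,\|v-\widehat\Pi_i\|_1. \tag{5}$$

### 3.2 Estimation in polynomial time

For each topic, we give every document a score and average the $n_*=\lceil n/(2K)\rceil$ documents with the lowest scores.

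**Batches.** Put $b_0=\lceil48\log d\rceil$, $B=3b_0+4$ and $\nu=N/(2B)$. From each document take a Poisson$(N/2)$ number of words at random, and distribute them uniformly among $B$ batches. If a Poisson number exceeds $N$, return a fixed matrix in $\mathcal A$.

Within a batch, $F_i$ denotes the count vector of document $i$ divided by $\nu$. Primes indicate different batches, and every step uses fresh batches.

The first batch determines the set $L_k$ of documents that contain anchor word $k$. Write $\bar F_k$ for the average of $F_i$ over $L_k$, and put $\nu_*=\nu\min_k|L_k|$. If some $L_k$ is empty, return the fixed matrix.

**Anchor scores.** For $k\ne k'$, use one batch to form the weights
$$\omega_j=\bar F_{jk}+\bar F_{jk'}+\frac{32\log d}{\nu_*}.$$
Let $\Lambda_{ikk'}$ be the median, over $b_0$ triples of batches, of
$$\sum_{j=1}^p\frac1{\omega_j}\Big(F_{ji}-\frac{\bar F'_{jk}+\bar F'_{jk'}}2\Big)\big(\bar F''_{jk'}-\bar F''_{jk}\big). \tag{6}$$
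This measures the evidence that document $i$ belongs to topic $k'$ rather than $k$. The score is $\Lambda_{ik}=\max_{k'\ne k}\Lambda_{ikk'}$.

**Spectral scores.** Let $Y$ be the $p\times n$ matrix of square roots of the counts in a batch. Use two batches to form
$$\widehat\Sigma=\tfrac12\,(YY'^\top+Y'Y^\top),$$
and let $P$ project onto the eigenvectors of its $K$ largest eigenvalues. Pick any $i_k\in L_k$. The score $\Lambda_{ik}$ is the median, over $b_0$ pairs of batches, of
$$\big\langle P(Y_i-Y_{i_k}),\ P(Y'_i-Y'_{i_k})\big\rangle. \tag{7}$$

**Algorithm 1.**

1. Form the batches and the sets $L_1,\dots,L_K$.
2. Compute the anchor scores if $\ell\ge r$, and the spectral scores otherwise.
3. For each $k$, let $D_k$ consist of the $n_*$ documents with the smallest $\Lambda_{ik}$.
4. Average $F_i$ over $D_k$ in the last batch and normalize to unit sum to obtain $\widehat A_k^{\rm poly}$. If the average is zero, use any probability vector.

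### 3.3 Comparison with existing work

**Comparison with BBW.** Their estimator uses the co-occurrences of each word with the anchor words, and it applies to far more general $W$. With single-topic documents and rare anchor words, those co-occurrences involve only about $\ell$ documents per topic. Our estimators use the anchor words to locate the remaining documents. The ingredients are classical: complexity penalization (Barron and Cover, 1991), data-driven flattening (Diakonikolas and Kane, 2016) and spectral projection (Vempala and Wang, 2004).

**Comparison with Gaussian mixtures.** For $s=K$ and $\ell\le r$, we have $N\delta_{\rm comp}^2\asymp\sqrt{mK^2/n}$. This is the spectral threshold for $K$ Gaussian clusters in dimension $m$. Its role as a computational barrier was predicted by Lesieur et al. (2016) and established for low-degree polynomials by Even, Giraud and Verzelen (2025). Azar and Nadler (2024) give low-degree bounds for a sparse two-class mixture with some labels. Theorem 2 concerns all polynomial-time estimators, and allows $N\ll m$, where word counts are far from Gaussian.

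**Comparison with earlier reductions.** Planted clique reductions for statistical rates go back to Berthet and Rigollet (2013). We use the passage from bits to Gaussians of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). The device of mapping a planted row to a column of a random design matrix, and then restoring white noise, is from Brennan and Bresler (2020).

Bresler and Jiang (2023) use centered designs to separate recovery from detection for planted dense subgraphs. Their bound stops short of the low-degree recovery threshold of Schramm and Wein (2022). The centering we need is supplied by the rounds described in Remark 2, which are inspired by message passing (Bayati and Montanari, 2011).

## 4 Upper bounds of $\|\widehat A-A\|_1$

**Theorem 3.** *Let $N\ge2$ and $\ell\ge C\log d$. For all $A\in\mathcal A$ and $W\in\mathcal W$,*
$$K^{-1}\,\mathbb E\|\widehat A^{\rm pen}-A\|_1\ \lesssim\ \sqrt{\frac{(\|A\|_0+\|W\|_0)\log d}{nN}}.$$
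*In particular, $\mathcal R(\widehat A^{\rm pen},\mathcal W)\lesssim\delta_{\rm stat}\sqrt{\log d}$ when $n\le Km$.*

**Theorem 4.** *Let $n\le Km$ and $N\wedge\ell\ge C\log^2d$, and assume (4). Algorithm 1 runs in polynomial time and satisfies*
$$\mathcal R(\widehat A^{\rm poly},\mathcal W_0)=\tilde O(\delta_{\rm stat}+\delta_{\rm comp}).$$

Neither theorem requires the topics to be separated, or the nonzero entries of $A$ to have comparable sizes. Combining them with Section 2 gives the main conclusion.

**Corollary 5 (the two optimal rates).** *Let $d\to\infty$. Assume (3), (4), $n\le Km$ and $\ell\ge C\log^2d$.*

1. *The minimax risk over either $\mathcal W_0$ or $\mathcal W$ is $\delta_{\rm stat}$, up to a factor $O(\sqrt{\log d})$.*
2. *Under Assumption 1, the smallest risk over $\mathcal W_0$ attainable in polynomial time is*
$$\delta_{\rm stat}\Big(1+\frac{n}{Km\,(N\xi+1/s)}\Big)^{1/4}, \tag{8}$$
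*up to a factor $d^{o(1)}$. The lower bound also holds over $\mathcal W$.*

Indeed, (2) shows that (8) is of order $\delta_{\rm stat}+\delta_{\rm comp}$ when $n\le Km$.

**Remark 3 (the role of sparsity).** Suppose also that $N\xi\le1/s$ and $p\asymp Km/s$. The minimax and polynomial-time rates become
$$\sqrt{\frac{ps}{nN}}\qquad\text{and}\qquad\sqrt{\frac{ps}{nN}}+\Big(\frac{ps^2}{nN^2}\Big)^{1/4}.$$
A gap of $(n/p)^{1/4}$ opens once there are more documents than words, and it reaches $s^{1/4}$ at $n\asymp ps$. The case $s=K$ covers dense topics. The gap is at most of order $K^{1/4}$, so it cannot be seen in analyses with fixed $K$.

**Remark 4 (short documents).** Fix $0<\alpha\le1/2$ and take
$$N\asymp m^\alpha,\qquad \xi=1/m,\qquad s=K=m^2,\qquad p\asymp K,\qquad m\le n/K\le m^{2-2\alpha}.$$
Theorem 3 gives error $\tilde O(N^{-1/2})$ already with $m$ documents per topic. Here $r\le1$ and $N\ell\lesssim m$. By Theorem 2, every efficient estimator therefore has error at least $N^{-1/4-o(1)}$, even with $m^{2-2\alpha}$ documents per topic.

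In the hard instances for these parameters, every non-anchor word has probability $O(\xi)$ and the topics are balanced. Also, $\lambda_{\min}(n^{-1}WW^\top)\asymp1/K$ and $\|A\|_0\log d\le nN$. Thus conditions (i)–(iii) of the corollary in Section 4 of BBW all hold. At $n=Km$ its conclusion is statistically attainable, but under Assumption 1 no efficient estimator can dispense with its frequency requirement.

## 5 Conclusion

Known anchor words make a topic model learnable in polynomial time. Under Assumption 1, they do not make its minimax rate attainable in polynomial time. For balanced single-topic documents we have determined the loss, in terms of the anchor probability and the number of topics per word.

The exact rate (8) is proved for $\mathcal W_0$, with $n\le Km$ and under (4). For mixed documents, larger corpora and shorter documents, Theorems 2 and 3 still exhibit polynomial gaps, but we have no matching efficient estimator. We also do not know whether Assumption 1 can be replaced by the ordinary planted clique conjecture.

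## Appendix A. Proofs

### A.1 Two auxiliary lemmas

**Lemma 6** (Tropp, 2016, Theorem I). *Let $S_i$ be independent centered $d_1\times d_2$ random matrices, and put*
$$v=\Big\|\sum_i\mathbb ES_iS_i^\top\Big\|\vee\Big\|\sum_i\mathbb ES_i^\top S_i\Big\|.$$
*Then*
$$\mathbb E\Big\|\sum_iS_i\Big\|^2\lesssim v\log(d_1+d_2)+\log^2(d_1+d_2)\ \mathbb E\max_i\|S_i\|^2.$$

**Lemma 7.** *Let $\zeta,\zeta'$ be independent random vectors with means $f,f'$ and covariances $\Sigma,\Sigma'$. Put*
$$V=f^\top\Sigma'f+f'^\top\Sigma f'+\operatorname{tr}(\Sigma\Sigma').$$
*With probability at least $1-d^{-6}$, the median of $b_0$ independent copies of $\langle\zeta,\zeta'\rangle$ is within $2\sqrt V$ of $\langle f,f'\rangle$.*

*Proof.* The inner product has variance $V$. By Chebyshev's inequality, each copy misses the interval with probability at most $1/4$. By Hoeffding's inequality, at least half of them miss it with probability at most $e^{-b_0/8}$. ∎

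### A.2 A family of matrices and proof of Proposition 1

Put $g=\lfloor s/2\rfloor$ and $q=\lfloor(m-1)/2\rfloor\ge m/4$. Form $\lfloor K/(2g)\rfloor$ blocks of $2g$ topics. In each block, call $g$ topics *active* and the others *flat*. At least $K/4$ topics are active. A topic outside the blocks puts all its mass on its anchor word.

Each block has its own $2q$ non-anchor words, indexed by $(x,y)\in[q]\times\{\pm1\}$. A topic $k$ in the block has a parameter $\theta^k\in\mathbb R^q$, equal to zero if the topic is flat, and
$$A_{kk}=\xi,\qquad A_{(x,y),k}=\frac{1-\xi}q\,\Phi(y\theta^k_x). \tag{9}$$
These matrices use at most $K+2Km/s$ words and belong to $\mathcal A$.

Given an estimator, let $\hat y^k_x\in\{\pm1\}$ be the sign of $\widehat A_{(x,1),k}-\widehat A_{(x,-1),k}$, with ties broken arbitrarily. We have $|2\Phi(u)-1|\ge|u|/2$ for $|u|\le1$. Hence, if $\|\theta^k\|_\infty\le1$,
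$$\|\widehat A_k-A_k\|_1\ \ge\ \frac1{4q}\sum_{x=1}^q|\theta^k_x|\ \mathbf 1\{\hat y_x^k\theta_x^k<0\}. \tag{10}$$

To prove Proposition 1, fix $W\in\mathcal W_0$. Let the active coordinates $\theta^k_x$ range over $\pm a$, where $a=c(1\wedge\delta_{\rm stat})$ for a small constant $c$. Two hypotheses that differ in one sign have Kullback–Leibler divergence $O(nNa^2/(Kq))=O(c^2)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), under some hypothesis a constant fraction of the signs is estimated wrongly in expectation. Now apply (10). ∎

### A.3 Proof of Theorem 2

Write $\Delta=N^2(\ell+r)/m+N(1+r)$. Suppose that an efficient estimator has risk below $d^{-\varepsilon}\Delta^{-1/4}$ along a subsequence. We construct a test that contradicts Assumption 1.

In this proof, "whp" means with probability tending to one, and constants may depend on $\varepsilon$ and $c_0$. Put
$$\eta=\frac{\varepsilon\wedge c_0}4,\qquad\sigma=d^{-2\eta}\Delta^{-1/4},\qquad\rho=d^{-4\eta},\qquad H=1+\frac{N(\ell+r)}q.$$
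The risk is $o(\sigma)$. Since $\ell\ge1$ and $H\lesssim N$,
$$\sigma^2\sqrt{NH}\lesssim\rho,\qquad\sigma^2H\lesssim\rho,\qquad\sigma^2\sqrt{(1+r)N(1+N/q)}\lesssim\rho. \tag{11}$$

#### Step 1: A random topic model

In (9), draw the active parameters independently from $\mathcal N(0,\sigma^2I_q)$. Draw the labels $z_i$ independently and uniformly from $[K]$. By (3), $W\in\mathcal W_0$ whp.

A document whose topic lies in a block can be generated as follows. Draw $a_i\sim\mathrm{Binomial}(N,\xi)$ and independent uniform positions $x_{i1},\dots,x_{iN}\in[q]$. The document consists of $a_i$ copies of its anchor word and of the words
$$\big(x_{iu},\ \operatorname{sign}(\theta^{z_i}_{x_{iu}}+Z_{iu})\big),\qquad u\le N-a_i,$$
of its block, where the $Z_{iu}$ are independent standard normal variables. For convenience, we draw $a_i$ and $x_{iu}$ for every document.

Choose an active topic $k^*$ uniformly, independently of everything else. Put $\theta=\theta^{k^*}$, $\hat y=\hat y^{k^*}$ and $h_i=\mathbf 1\{z_i=k^*\}$. At least $K/4$ topics are active, so Markov's inequality gives $\|\widehat A_{k^*}-A_{k^*}\|_1=o_P(\sigma)$. Moreover, $\|\theta\|_\infty\le1$ whp and $\|\theta\|_1/(q\sigma)\to\sqrt{2/\pi}$ in probability. By (10),
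$$\langle\hat y,\theta\rangle\ge0.7\,q\sigma\qquad\text{whp.} \tag{12}$$

Call document $i$ *open* if $a_i=0$ and $z_i$ is either $k^*$ or a flat topic in the block of $k^*$. Let $\mathcal F_0$ record:

- the topic $k^*$ and all $\theta^k$ with $k\ne k^*$;
- all $a_i$ and $x_{iu}$;
- the set $O$ of open documents and the labels of all other documents.

Given $\mathcal F_0$, the variables $\theta,h_1,\dots,h_n$ are independent, with $\theta\sim\mathcal N(0,\sigma^2I_q)$ and $h_i\sim\mathrm{Bernoulli}(\pi_i)$. Here $\pi_i=1/(g+1)$ for $i\in O$, and $\pi_i\in\{0,1\}$ otherwise.

For $f\in\mathbb R^n$ and $v\in\mathbb R^q$, let $f\star v$ be the $n\times N$ array with entries $f_iv_{x_{iu}}$. The corpus can be generated efficiently from $\mathcal F_0$ and
$$U=h\star\theta+Z, \tag{13}$$
where $Z$ is a standard Gaussian array. For open documents and documents known to have topic $k^*$, use the signs of $U$. For all other documents the topic and its parameter are known.

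Let $N_{ix}=|\{u:x_{iu}=x\}|$. Whp,
$$|O|\le n_1:=\frac{2sn}K,\qquad\max_{i,x}N_{ix}=\tilde O(1+N/q),\qquad\max_x\sum_iN_{ix}\pi_i^2=\tilde O(H). \tag{14}$$
The first two statements are binomial tail bounds. For the third, note that
$$\mathbb E\sum_i\pi_i^2\le\frac{n}{K(g+1)}+\ell\le2r+\ell.$$
Hence $\sum_i\pi_i^2\le(\ell+r)\log d$ whp. The positions are independent of $\pi$, so Bernstein's inequality applies conditionally on $\pi$ and gives the claim.

#### Step 2: Splitting the observation

Let $T=\lceil1/\eta\rceil$ and $\tau^2=1/(2T+1)$. Start from $\bar h^0=0$ and $\bar\theta^0=0$. For $t=1,\dots,T$, define in order
$$\bar h^t=\mathbb E[h\mid\text{past}],\qquad V^t=(\bar h^t-\bar h^{t-1})\star(\theta-\bar\theta^{t-1})+\tau Z^t,$$
$$\bar\theta^t=\mathbb E[\theta\mid\text{past}],\qquad\widetilde V^t=(h-\bar h^t)\star(\bar\theta^t-\bar\theta^{t-1})+\tau\widetilde Z^t.$$
The noise arrays are fresh and standard Gaussian. The "past" consists of $\mathcal F_0$ and the arrays $V,\widetilde V$ already defined.

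Let $\mathcal F$ consist of $\mathcal F_0$ and all $2T$ arrays. Put $\bar h=\bar h^{T+1}=\mathbb E[h\mid\mathcal F]$ and $\bar\theta=\bar\theta^T$.

Given the past, the likelihood of $V^t$ is a product of Gaussian factors, each involving one coordinate of $\theta$. The likelihood of $\widetilde V^t$ is a product of factors, each involving one coordinate of $h$. Thus all coordinates stay conditionally independent at every stage, and their conditional laws can be computed in polynomial time. In particular, given $\mathcal F$,
$$h_i\sim\mathrm{Bernoulli}(\bar h_i),\qquad\theta_x\sim\mathcal N(\bar\theta_x,v_x)\quad\text{with }v_x\le\sigma^2, \tag{15}$$
independently.

**Lemma 8.** *Whp, uniformly in $i$,*
$$|\bar h_i^t-\bar h_i^{t-1}|=\tilde O(\pi_i\rho^{t-1})\quad(t\le T+1),\qquad\|\bar\theta^t-\bar\theta^{t-1}\|_\infty=\tilde O(\sigma^2\sqrt H\,\rho^{t-1})\quad(t\le T).$$

*Proof.* Since $\bar h^1=\pi$, the first bound holds for $t=1$. Suppose that it holds up to round $t$. Then $\bar h_i^t\le2\pi_i$ for large $d$.

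By (14), observing $V^t$ increases the conditional precision of $\theta_x$ by
$$\lambda_x=\tau^{-2}\sum_iN_{ix}(\bar h_i^t-\bar h_i^{t-1})^2=\tilde O(H\rho^{2t-2}).$$
Let $v\le\sigma^2$ be the previous conditional variance. Given the past, $\bar\theta_x^t-\bar\theta_x^{t-1}$ is centered Gaussian with variance $v^2\lambda_x/(1+v\lambda_x)\le\sigma^4\lambda_x$. A union bound gives the second bound at round $t$.

Next, put
$$\lambda_i'=\tau^{-2}\sum_{u=1}^N\big(\bar\theta^t_{x_{iu}}-\bar\theta^{t-1}_{x_{iu}}\big)^2=\tilde O(N\sigma^4H\rho^{2t-2})=\tilde O(\rho^{2t}),$$
where we used (11). For $i\in O$, observing $\widetilde V^t$ changes the log-odds of $h_i$ by $(h_i-\frac12)\lambda'_i+\sqrt{\lambda'_i}\,\zeta_i$, with $\zeta_i$ standard normal. Whp this is $\tilde O(\rho^t)$ for all $i$.

A change $u$ in the log-odds multiplies a probability by a factor between $e^{-|u|}$ and $e^{|u|}$. For $i\notin O$ nothing changes. This proves the first bound at round $t+1$. The induction has a bounded number of steps. ∎

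By Lemma 8 and (11), whp $\bar h_i\le2\pi_i$ for all $i$ and $\|\bar\theta\|_\infty=o(\sigma)$.

The signal parts of the $2T$ arrays telescope to
$$h\star\theta-(h-\bar h^T)\star(\theta-\bar\theta).$$
Let $Z'$ be a fresh standard Gaussian array. Adding $(h-\bar h^T)\star(\theta-\bar\theta)+\tau Z'$ to the sum of the $2T$ arrays therefore gives exactly (13), with $Z$ independent of $(\mathcal F_0,h,\theta)$.

Now replace $\bar h^T$ by $\bar h$ and consider
$$U^\circ=\sum_{t=1}^T(V^t+\widetilde V^t)+\big[(h-\bar h)\star(\theta-\bar\theta)+\tau Z'\big]. \tag{16}$$
Given $(\mathcal F,h,\theta)$, both $U$ and $U^\circ$ are Gaussian with covariance $\tau^2I$. Whp their means differ in Frobenius norm by $\tilde O(\sqrt{nN}\rho^T)=o(1)$. The joint laws are thus within $o(1)$ in total variation. By (12), running the estimator on the corpus generated from $(\mathcal F_0,U^\circ)$ gives
$$\langle\hat y,\ \theta-\bar\theta\rangle\ge q\sigma/2\qquad\text{whp.} \tag{17}$$

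#### Step 3: The biclique instance

Take
$$k_0=\lceil\sqrt{n_1}\rceil,\qquad k_1=\lceil d^\eta k_0\rceil,\qquad n_0=k_0k_1,\qquad m_0=N\wedge q,\qquad\kappa=\lfloor d^{-\eta}\sqrt{m_0}\rfloor.$$
By (3), these parameters are covered by Assumption 1, and $\kappa\gtrsim d^{c_0/4}$.

Let $f_1$ be the density of $\mathcal N(1/\log d,1)$. Replace each 1 in the input by a draw from $f_1$. Replace each 0 by a draw from the density proportional to $(2\phi-f_1)_+$, using rejection sampling. A fair bit is mapped to a variable whose total variation distance from $\mathcal N(0,1)$ is at most
$$\int(f_1-2\phi)_+\le e^{-c\log^2d}$$
for some $c>0$ and large $d$. This error remains $o(1)$ after summing over all entries.

Next, add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. Up to an error $o(1)$ in total variation, we obtain two matrices $\Xi,\Xi'$ with independent standard Gaussian noise. Their common mean is zero under the null hypothesis. Under the alternative it is $\mu\mathbf 1_R\mathbf 1_S^\top$, where $\mu=1/(\sqrt2\log d)$.

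#### Step 4: Drawing from the posterior through the biclique

The test samples $(\mathcal F,h,\theta)$ on its own, computes (15), and discards $(h,\theta)$. If $|O|>n_1$, it accepts the null hypothesis. Otherwise it builds two random matrices.

1. Divide $O$ into $k_0$ parts of size at most $k_0$, one for each group of rows. Let $M$ be the $n\times n_0$ matrix with independent entries
$$M_{iu}\sim\mathrm{Bernoulli}(\bar h_i)-\bar h_i$$
when the part of document $i$ matches the group of row $u$. All other entries are zero.
2. Let $\Gamma=\kappa^{-1/2}\operatorname{diag}(\sqrt{v_x})\,G$, where $G$ is a standard Gaussian $q\times m_0$ matrix.

Under the alternative, define
$$h'=\bar h+M\mathbf 1_R,\qquad\theta'=\bar\theta+\Gamma\mathbf 1_S.$$
The set $R$ has exactly one element in each group, and $|S|=\kappa$. Hence, given $(\mathcal F,R,S)$, the pair $(h',\theta')$ has exactly the law (15). It follows that $(\mathcal F,h',\theta')$ has the same law as $(\mathcal F,h,\theta)$.

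Define a linear map $\mathcal B$ from $n_0\times m_0$ matrices to $n\times N$ arrays by
$$\mathcal B(E)_{iu}=(ME\Gamma^\top)_{i,x_{iu}}.$$
It satisfies $\mathcal B(\mathbf 1_R\mathbf 1_S^\top)=(h'-\bar h)\star(\theta'-\bar\theta)$.

**Lemma 9.** *With respect to Frobenius norms, $\|\mathcal B\|^2=\tilde O(d^{-2\eta})$ whp.*

*Proof.* Let $\Gamma^{(i)}$ consist of the rows $x$ of $\Gamma$ with $N_{ix}>0$. Then
$$\|\mathcal B(E)\|_F^2=\sum_{i,x}N_{ix}\langle\Gamma_{x\cdot},(ME)_{i\cdot}\rangle^2\le\max_{i,x}N_{ix}\cdot\max_i\|\Gamma^{(i)}\|^2\cdot\|M\|^2\|E\|_F^2.$$

Each $\Gamma^{(i)}$ has at most $m_0$ rows. A standard Gaussian matrix with at most $m_0$ rows and columns has norm at most $3\sqrt{m_0}$, except with probability $e^{-m_0/2}$. Therefore, whp,
$$\max_i\|\Gamma^{(i)}\|^2\le9\sigma^2m_0/\kappa\lesssim d^\eta\sigma^2\sqrt{N\wedge q}.$$

Given $\mathcal F$, the entries of $M$ are independent, centered and bounded by one. Whp their variances are at most $4/s$. Each row and column has at most $k_1$ random entries. Lemma 6 and Markov's inequality give, whp,
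$$\|M\|^2=\tilde O(1+k_1/s)=\tilde O(d^\eta\sqrt{1+r}),$$
because $\sqrt{n_1}/s=\sqrt{2r}$.

Finally, $(1+N/q)(N\wedge q)\le2N$. Together with (14) and (11), these bounds yield
$$\|\mathcal B\|^2=\tilde O\Big(d^{2\eta}\sigma^2\sqrt{(1+r)N(1+N/q)}\Big)=\tilde O(d^{-2\eta}).\qquad∎$$

Thus $\|\mathcal B\|\le\mu\tau$ whp. If this fails, the test accepts the null hypothesis. Otherwise it draws a fresh standard Gaussian array $Z''$ and computes
$$\mu^{-1}\mathcal B(\Xi)+\big(\tau^2I-\mu^{-2}\mathcal B\mathcal B^\top\big)^{1/2}Z''. \tag{18}$$
Under the alternative, and given $(\mathcal F,M,\Gamma,R,S)$, this array is Gaussian with mean $(h'-\bar h)\star(\theta'-\bar\theta)$ and covariance $\tau^2I$.

The test uses (18) in place of the bracket in (16). Jointly with $(\mathcal F,h',\theta')$, the result is within $o(1)$ in total variation of $(\mathcal F,h,\theta,U^\circ)$.

#### Step 5: The decision

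The test generates the corpus and runs the estimator to obtain $\hat y$. It sets $w=\Gamma^\top\hat y/\|\Gamma^\top\hat y\|$, and rejects the null hypothesis if $\|\Xi'w\|_\infty\ge\log d$. The vector $w$ is independent of the noise in $\Xi'$.

Under the null hypothesis, $\Xi'w$ has polynomially many standard normal entries. The test therefore accepts whp.

Under the alternative, (17) gives $\langle\Gamma^\top\hat y,\mathbf 1_S\rangle\ge q\sigma/2$ whp. Since $m_0\le q$, we also have $\|G\|\le3\sqrt q$ whp, so $\|\Gamma^\top\hat y\|\le3q\sigma/\sqrt\kappa$. Hence
$$\langle w,\mathbf 1_S\rangle\ge\sqrt\kappa/6.$$
Each entry of $\Xi'w$ indexed by $R$ then has conditional variance one and mean at least $\mu\sqrt\kappa/6\gg\log d$. The test rejects whp.

Every step takes polynomial time, which contradicts Assumption 1. ∎

### A.4 Proof of Theorem 3

**The error of $\widehat\Pi$.** For a candidate, write $u'=\|A'\|_0+\|W'\|_0$, and put $u=\|A\|_0+\|W\|_0$. There are at most $(4d^5)^{u'}$ candidates of size $u'$. The sum of $d^{-8u'}$ over all candidates is therefore at most one.

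Probability vectors $f,f'$ satisfy $\sum_j\sqrt{f_jf_j'}\le\exp(-\|f-f'\|_1^2/8)$. Hence
$$\mathbb E\sqrt{\mathcal L(\Pi')/\mathcal L(\Pi)}\le\exp\Big(-\frac N{16}\sum_i\|\Pi'_i-\Pi_i\|_1^2\Big).$$
By Markov's inequality and a union bound, with probability at least $1-d^{-2}$ every candidate satisfies
$$\frac N{16}\sum_i\|\Pi_i'-\Pi_i\|_1^2\le8u'\log d-\frac12\log\frac{\mathcal L(\Pi')}{\mathcal L(\Pi)}+2\log d. \tag{19}$$

Round the entries of $A$ and $W$ up to the grid. This gives a candidate of size $u$ whose product dominates $\Pi$ entrywise and has column sums at most $e^{1/d^2}$. Its likelihood is at least $\mathcal L(\Pi)/e$.

The estimator minimizes the right side of (19). By the Cauchy–Schwarz inequality,
$$n^{-1}\|\widehat\Pi-\Pi\|_1\lesssim\sqrt{\frac{u\log d}{nN}}. \tag{20}$$

**The median step.** Condition on the first halves. Let $\bar e_k$ be the average of $\|\widehat\Pi_i-A_k\|_1$ over documents with $W_i=e_k$. Call such a document *good* if its error is at most $10\bar e_k$. There are at least $0.9\,n_k\ge0.72\sum_iW_{ki}$ good documents.

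The counts $b_{ki}$ are independent over $i$, with law $\mathrm{Binomial}(\lfloor N/2\rfloor,A_{kk}W_{ki})$. Their total mean is at least $\ell/6$. Let $b^+$ be their sum over good documents and $b^-$ their sum over all other documents. Chernoff's bound gives $b^+>2b^-$ for every $k$, with probability at least $1-d^{-2}$.

Put $D=\|\widehat A_k^{\rm pen}-A_k\|_1$. Comparing the objective in (5) at its minimizer and at $A_k$ gives
$$0\ge b^+(D-20\bar e_k)-b^-D.$$
Hence $D\le40\bar e_k$. Since $n_k\ge n/(2K)$, summing over $k$ yields
$$K^{-1}\|\widehat A^{\rm pen}-A\|_1\le80\,n^{-1}\|\widehat\Pi-\Pi\|_1.$$
Now use (20). The exceptional events contribute $O(d^{-2})$ to the risk, which is of smaller order. ∎

### A.5 Proof of Theorem 4

View each document as the beginning of an infinite sequence of independent words. Some Poisson length exceeds $N$ with probability at most $ne^{-N/6}\le d^{-2}$. We may therefore analyze the model in which all batch counts are independent, with laws $\mathrm{Poisson}(\nu\Pi_{ji})$. Events of probability $O(d^{-2})$ can be discarded, since the loss per topic is at most two and $\delta_{\rm stat}\ge1/d$.

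Every document in $L_k$ has topic $k$. The size of $L_k$ is binomial with mean at least $\ell/(8B)$. We may thus assume that $|L_k|\ge\ell/(16B)$ for all $k$, and we condition on these sets. Write $J_k$ for the support of $A_k$.

#### Step 1: The final average

Given $D_k$, the average in the last batch has mean $\bar\Pi=n_*^{-1}\sum_{i\in D_k}A_{z_i}$. Its $j$th coordinate has variance $\bar\Pi_j/(\nu n_*)$.

On $J_k$, the Cauchy–Schwarz inequality bounds the expected $\ell_1$ fluctuation by $\sqrt{m/(\nu n_*)}$. Outside $J_k$, the expected absolute error is exactly $\bar\Pi_j$. Normalization at most doubles the error. Therefore
$$\mathbb E\big[\|\widehat A_k^{\rm poly}-A_k\|_1\mid D_k\big]\le2\max_{i\in D_k}\|A_{z_i}-A_k\|_1+\tilde O(\delta_{\rm stat}). \tag{21}$$

It remains to bound the first term. At least $n_*$ documents have topic $k$. Any upper bound on all their scores is thus also an upper bound on the scores in $D_k$.

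#### Step 2: The case $\ell\ge r$

Here (4) gives $m\le4N\ell$. Hence $1/\nu_*=\tilde O(1/(N\ell))$ and $m/\nu_*=\tilde O(1)$.

Fix $k\ne k'$ and put $J=J_k\cup J_{k'}$. The Poisson lower tail gives $\mathbb P(\bar F_{jk}<A_{jk}/2)\le e^{-\nu_*A_{jk}/8}$, and the upper tail controls $\sum_j\bar F_{jk}$. With probability $1-O(d^{-2})$, all pairs therefore satisfy
$$\omega_j\ge\tfrac12(A_{jk}\vee A_{jk'})\ \text{ for all }j,\qquad\sum_{j\in J}\omega_j=\tilde O(1).$$
Condition on such weights, and put $D^2=\sum_j(A_{jk}-A_{jk'})^2/\omega_j$.

The mean of (6) is $-D^2/2$ if $z_i=k$, and $D^2/2$ if $z_i=k'$. In either case, divide coordinate $j$ of both factors by $\sqrt{\omega_j}$. Their covariances are then supported on $J$, with norms $O(1/\nu)$ and $O(1/\nu_*)$. The variance of (6) is consequently $O(D^2/\nu+m/(\nu\nu_*))$.

By Lemma 7 and a union bound, all these medians are within $D^2/4+\beta$ of their means, where
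$$\beta=C\Big(\frac1\nu+\sqrt{\frac m{\nu\nu_*}}\Big)=\tilde O\Big(\frac1N\sqrt{\frac m\ell}\Big).$$
The last step uses $\ell\le n/K\le m$.

Documents with topic $k$ thus have scores at most $\beta$. If $i\in D_k$ has topic $k'$, then $D^2/4-\beta\le\Lambda_{ik}\le\beta$. By the Cauchy–Schwarz inequality,
$$\|A_{k'}-A_k\|_1\le D\Big(\sum_{j\in J}\omega_j\Big)^{1/2}=\tilde O(\sqrt\beta)=\tilde O(\delta_{\rm comp}).$$
With (21), this proves the theorem in this case.

#### Step 3: The case $\ell<r$

Here $r\ge1$, and (4) gives $m\le4N$.

**Square roots of Poisson variables.** For $\zeta\sim\mathrm{Poisson}(\lambda)$, put $\psi(\lambda)=\mathbb E\sqrt\zeta$. We use three facts:
$$\psi'(\lambda)\ge\frac1{2\sqrt{1+\lambda}},\qquad\operatorname{Var}\sqrt\zeta\le1\wedge\lambda\le2\psi(\lambda),\qquad\mathbb P\big(|\sqrt\zeta-\sqrt\lambda|\ge u\big)\le2e^{-u^2}. \tag{22}$$

- The first follows from $\psi'(\lambda)=\mathbb E(\sqrt{\zeta+1}-\sqrt\zeta)$ and Jensen's inequality.
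- The second follows from $\mathbb E\zeta=\lambda$, from $(\sqrt\zeta-\sqrt\lambda)^2\le(\zeta-\lambda)^2/\lambda$, and from $\psi(\lambda)\ge1-e^{-\lambda}$.
- The third is Chernoff's bound, combined with $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$.

Let $\psi_k=\psi(\nu A_k)$, applied entrywise. The first fact and the Cauchy–Schwarz inequality give
$$\|A_{k'}-A_k\|_1\le\frac{2\sqrt{2m+2\nu}}\nu\,\|\psi_{k'}-\psi_k\|=\tilde O(N^{-1/2})\,\|\psi_{k'}-\psi_k\|. \tag{23}$$

**The projection.** Write the two matrices that define $\widehat\Sigma$ as $Y=\Psi+Z$ and $Y'=\Psi+Z'$, where $\Psi$ has columns $\psi_{z_i}$. Let $Q$ be the $n\times K$ matrix with entries $n_k^{-1/2}\mathbf 1\{z_i=k\}$, so that $\Psi=\Psi QQ^\top$. Expanding $\widehat\Sigma$ shows that every unit vector $v$ satisfies
$$\big|v^\top\widehat\Sigma v-\|\Psi^\top v\|^2\big|\le\tfrac12\|\Psi^\top v\|^2+\gamma,\qquad\gamma:=\tfrac12\|(Z+Z')Q\|^2+\|ZZ'^\top\|. \tag{24}$$

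The columns of $Z$, and those of $ZQ$, are independent. Each has at most $m$ nonzero coordinates. By (22), these coordinates are independent and uniformly sub-Gaussian, with variances at most one. We apply Lemma 6 twice.

- For $ZZ'^\top=\sum_iZ_iZ_i'^\top$, each word has positive probability in at most $2sn/K$ documents. The variance parameter is at most $2msn/K$, and the maximum term is $\tilde O(m^2)$.
- For $ZQ$, written as a sum over its columns, the variance parameter is at most $m\vee s$, and the maximum term is $\tilde O(m)$.

It follows that
$$\frac{\mathbb E\gamma}{n_*}=\tilde O\Big(\sqrt{\frac mr}+\frac{Km}n+\frac1r\Big). \tag{25}$$

The rank of $\Psi$ is at most $K$. By (24) and the Courant–Fischer theorem, the $(K+1)$st eigenvalue of $\widehat\Sigma$ is at most $\gamma$. If $v$ is a unit vector with $Pv=0$, then (24) gives $\|\Psi^\top v\|^2\le4\gamma$. Each $\psi_k$ appears at least $n_*$ times in $\Psi$, so
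$$\|(I-P)\psi_k\|^2\le4\gamma/n_*\qquad\text{for all }k. \tag{26}$$

**The scores.** Condition on $P$ and put $t_k=\sum_{j\in J_k}P_{jj}$. Each word belongs to at most $s$ topics, so $\sum_kt_k\le sK$.

Fix $i$ and $k$, and put $f=\psi_{z_i}-\psi_k$. The covariance $\Sigma$ of $Y_i-Y_{i_k}$ is diagonal, with entries at most two. For $j\notin J_k$, (22) also gives $\Sigma_{jj}\le2|f_j|$. Hence
$$\|P\Sigma P\|_F\le2\sqrt{t_k}+2\|f\|.$$
By Lemma 7, simultaneously for all $i$ and $k$,
$$\big|\Lambda_{ik}-\|Pf\|^2\big|\lesssim\sqrt{t_k}+\|f\|.$$

Documents with topic $k$ have $f=0$, so their scores are $O(\sqrt{t_k})$. Every $i\in D_k$ therefore satisfies $\|Pf\|^2\lesssim\sqrt{t_k}+\|f\|$. By (26), $\|f\|^2\le\|Pf\|^2+16\gamma/n_*$. Together these give
$$\|f\|^2\lesssim1+\sqrt{t_k}+\gamma/n_*.$$

Since $n\le Km$, we have $1\le s\le m/r$. Average over $k$, take expectations, and use Jensen's inequality, (23) and (25). The first term of (21) then contributes
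$$\tilde O\Big(N^{-1/2}\Big\{\sqrt{m/r}+Km/n\Big\}^{1/2}\Big)=\tilde O(\delta_{\rm comp}+\delta_{\rm stat}).$$
This completes the proof. ∎
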